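# Universal wrappers for mixed discrete-continuous data: how many atoms can be removed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods designed for a sample from a density can fail when the data also contain atoms. We determine when one preprocessing step can repair all such methods at once. Let $n$ observations come from a mixture of an $s$-Hölder density $f$, bounded below on $[0,1]^d$, and at most $k$ atoms with unknown locations and masses. We prove that the data can be converted into order $n$ i.i.d. observations from $f$, with vanishing total variation error, if and only if
$$k=o\big(\min\{n^{1-d/(2s)},\ n^{s/(2s+d)}\log n\}\big).$$
Under Poisson sampling, the conversion loses no sample size at all. The two exponents cross at $s=d/\sqrt2$, and for $s\le d/2$ not even one atom can be removed. Beyond the threshold, we find the number of clean observations that can still be extracted, up to a logarithmic factor. Discarding repeated values does not attain these limits. Our wrapper uses them to choose a partition and to cancel the atoms seen only once, and then redraws the sample.

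## 1 Introduction

Much of nonparametric statistics assumes that the data have a Lebesgue density. Saha and Ramdas (2025) asked whether this assumption can be dropped at no cost when the data also contain atoms. They proposed a *wrapper*: keep the values that occur exactly once and pass them to any method for continuous data. They proved guarantees for kernel density estimators and for influence-function estimators of functionals, and left other methods for future work.

In this paper, we ask when a wrapper can work for every method. Suppose that
$$X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}P=(1-\pi)F+\pi H,$$
where $F$ has a smooth density $f$ and $H$ has at most $k$ atoms. Let $\mathcal P_k$ be the class of these laws, specified in Section 2. A wrapper is a Markov kernel $W$ that maps $n$ points to $m$ points. The smallest achievable error is
$$\delta(n,k,m)=\inf_W\sup_{P\in\mathcal P_k}\mathrm{TV}\big(WP^{\otimes n},F^{\otimes m}\big).\tag{1.1}$$
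If $\delta\to0$, every procedure behaves on the wrapped data as it would on a clean sample. Its rates in probability, limit laws, coverage and power carry over without further analysis. Otherwise, every wrapper changes the behaviour of some procedure.

The singleton rule lacks this property even for $k=1$, since it passes on an atom of mass $1/n$ with probability tending to $1/e$. An atom seen once looks like any continuous observation, so a universal wrapper must remove its effect without finding it.

### 1.1 Related works

#### 1.1.1 Mixed discrete-continuous observations

Saha and Ramdas (2025) is the closest work. Their estimators are consistent for every countable support. Their rates require each atom to have mass at least of order $\log n/n$, and their limit laws require a fixed finite support. Orlitsky et al. (2004) and Anevski et al. (2017) study the discrete part of such mixtures. Liu and Gao (2019) obtain minimax rates for density estimation under arbitrary contamination. All of these results concern particular estimation problems.

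#### 1.1.2 Simulating one sample from another

The quantity (1.1) is a deficiency in the sense of Le Cam (1964). Smoothness $1/2$ is a familiar boundary in the comparison of univariate experiments (Nussbaum, 1996; Brown and Zhang, 1998). The sampling correctors of Canonne et al. (2018) filter a corrupted source on a finite domain so as to restore a structural property. We redraw data given a modified sufficient statistic, as Axelrod et al. (2022) do for sample amplification.

#### 1.1.3 Estimating the unseen

Signed weights on multiplicities go back to Good and Toulmin (1956). Gaining a logarithmic factor, and proving this optimal by moment matching, follows Valiant and Valiant (2011) and Wu and Yang (2019). Polyanskiy and Wu (2019) explain the underlying duality. These ideas supply the factor $\log n$ in our threshold.

#### 1.1.4 Tracing attacks

Our other lower bound adapts the fingerprinting and score attacks of differential privacy (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2023). Raskhodnikova et al. (2021) derive related bounds for private sampling. We assume no privacy. Instead, we use the requirement that the output reveal nothing about the atoms.

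### 1.2 Our contributions and paper outline

- We find the exact order of the number of atoms that a universal wrapper can remove, for every smoothness and dimension and with no minimum mass.
- For larger $k$, we find how many clean observations can be extracted, up to a logarithmic factor.
- We construct a wrapper that attains the threshold and that, under Poisson sampling, reproduces the law of the entire continuous subsample.

Section 2 states the main results and Section 3 constructs the wrapper. Section 4 gives the upper bound and the two lower bounds behind the main results. Section 5 concludes. All proofs are in the Appendix.

## 2 Universal wrappers in the presence of atoms

**Definition 2.1.** Fix $d\ge1$, $s>0$, $0<B_0<1<B$ and $\bar\pi\in(0,1)$, and put $r=\lceil s\rceil-1$. Let $\Sigma$ be the set of probability densities $f\ge B_0$ on $[0,1]^d$ with
$$\max_{|\beta|\le r}\|D^\beta f\|_\infty+\max_{|\beta|=r}\sup_{x\ne y}\frac{|D^\beta f(x)-D^\beta f(y)|}{|x-y|^{s-r}}\le B.$$
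The class $\mathcal P_k$ consists of the laws $(1-\pi)F+\pi H$ with $f\in\Sigma$, $0\le\pi\le\bar\pi$, and $H$ supported on at most $k$ points of $[0,1]^d$.

Throughout, $\rho\in(0,1-\bar\pi)$ is fixed, $k\ge1$ and $1\le m\le\rho n$. Limits are along any sequence $n\to\infty$, with $k$ and $m$ depending on $n$. Constants $c,C$, and those implied by $\asymp$, depend only on the fixed parameters.

**Theorem 2.2 (The threshold).** *Let*
$$k^*=\min\{n^{1-d/(2s)},\ n^{s/(2s+d)}\log n\}.$$
*Then $\delta(n,k,\lfloor\rho n\rfloor)\to0$ if and only if $k/k^*\to0$. If $k\to\infty$ and $k/k^*\to\infty$, then $\delta(n,k,\lfloor\rho n\rfloor)\to1$.*

The threshold does not depend on $\rho$, so giving up a fixed fraction of the sample does not help. There are three regimes.

| Smoothness | A universal wrapper with $m=\lfloor\rho n\rfloor$ exists |
|---|---|
| $s\le d/2$ | for no $k\ge1$ |
| $d/2<s\le d/\sqrt2$ | exactly when $k=o(n^{1-d/(2s)})$ |
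| $s>d/\sqrt2$ | exactly when $k=o(n^{s/(2s+d)}\log n)$ |

Above the threshold, a smaller clean sample can still be extracted. Define
$$\Omega_1=\Big(\frac{k}{n^2}\Big)^{\frac{2s}{2s+d}},\qquad\Omega_2=\Big(\frac{k}{n\log(ek)}\Big)^{\frac{2s+d}{s+d}},\qquad\Omega=\max(\Omega_1,\Omega_2),\qquad m^*=\max\Big(\frac nk,\frac1\Omega\Big).$$

**Theorem 2.3 (The number of clean observations).**

*(a) For all $n,k,m$, we have $\delta(n,k,m)\le C\sqrt{m/m^*}$.*

*(b) If $m\to\infty$ and $m/\{m^*\log^4(en/m)\}\to\infty$, then $\delta(n,k,m)\to1$.*

The term $n/k$ comes from subsampling the singletons. With $k$ atoms of mass $1/n$, that rule can do no better. For example, take $d=1$, $s=2$ and $k\asymp n^{2/5}$. Subsampling yields only $o(n^{3/5})$ clean observations, whereas our wrapper yields $\lfloor\rho n\rfloor$.

## 3 Construction of the wrapper

### 3.1 Preliminaries

A *configuration* is a finite multiset of points. We write $|\eta\triangle\eta'|$ for the number of insertions and deletions needed to turn $\eta$ into $\eta'$, and $\Pi_\gamma$ for the law of a Poisson process with intensity $\gamma$.

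We first work in the *Poisson model*. The continuous points have law $\Pi_{n(1-\pi)f}$. Independently, each atom $a$ occurs $N_a\sim\mathrm{Poi}(\lambda_a)$ times. We call $\lambda_a$ its rate, and allow the rates to be arbitrary. For any observed value $x$, its multiplicity is $N_x$.

Let $\phi=(1,\phi^\circ)$, where $\phi^\circ$ lists the $p$ monomials of degrees $1,\dots,r$ on $[0,1]^d$. Put $T(\xi)=\sum_{x\in\xi}\phi(x)$. For $i\ge1$ and $y\in\mathbb R^p$, let $\mathsf K(i,y)$ be the conditional law of $i$ independent uniform points given $T=(i,y)$. We fix a version that returns $i$ points for every $y$, and let it return no points when $i\le0$. For $s\le1$, it simply draws $i$ uniform points.

If $\log\gamma$ is a polynomial of degree at most $r$, then $d\Pi_\gamma/d\Pi_1$ is a function of $T$. Hence
$$\xi\sim\Pi_\gamma,\quad\eta\sim\mathsf K(T(\xi))\quad\Longrightarrow\quad\eta\sim\Pi_\gamma.\tag{3.1}$$
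We write $\phi_Q$ and $\mathsf K_Q$ for the versions rescaled to a cube $Q$.

### 3.2 Our wrapper

Let $\mathsf L_i$ be the Laguerre polynomials, so that $\mathsf L_0=1$ and $\mathsf L_1(x)=1-x$. For $\ell\ge1$, define weights on multiplicities by
$$w_\ell(i)=\frac{1-\mathsf L_i(\ell)}{\ell},\qquad u_\ell(i)=\frac{3-4\mathsf L_i(\ell)+\mathsf L_i(4\ell)}{2\ell^2}.$$
Then $w_\ell(0)=u_\ell(0)=u_\ell(1)=0$ and $w_\ell(1)=1$. Under $w_\ell$, a continuous point counts once, while an atom of any rate has expected weight $O(1/\ell)$. The weights $u_\ell$ use repeated values alone to measure the bias that remains.

Assume $\Omega\le1$. Let $h$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $h^d\le c_0k/(n^2\Omega)$. A dyadic cube of side $2^jh$ has *level* $j$. Put
$$t_j=2^{jd},\qquad\ell_j=1+j/8,\qquad j^*=\min\{j\ge0:t_j\ell_j^2\ge k\}.$$
Then $t_{j^*}\asymp k/\log^2(ek)$. For a small enough constant $c_0$, the inequalities $\Omega\ge\Omega_1$ and $\Omega\ge\Omega_2$ give
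$$\frac{k}{nh^d}\le Cn\Omega,\qquad h^{2s}\le\Omega,\qquad(2^{j^*}h)^{2s+d}\le\Omega\le1.\tag{3.2}$$

The wrapper has three steps. All sums run over distinct observed values.

1. **Partition.** Start with the cubes of level $j^*$. Split a cube $Q$ of level $j\ge1$ into its $2^d$ children if
$$U(Q):=\sum_{x\in Q}u_{\ell_j}(N_x)\le t_j.$$
Continue until no cube can be split, and call the resulting partition $\mathcal Q$.
2. **Reweight.** For $Q\in\mathcal Q$ of level $j$, compute $\widehat T_Q=\sum_{x\in Q}w_{\ell_j}(N_x)\phi_Q(x)$ and round its first coordinate down.
3. **Redraw.** Draw independently from $\mathsf K_Q(\widehat T_Q)$ in each $Q\in\mathcal Q$. Output the union $\eta$.

Small cubes preserve the detail of $f$. Large cubes contain enough sampling noise to cover the remaining bias. The first step keeps large cubes only where the repeated values call for them.

## 4 Asymptotic properties of wrappers

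We first state the guarantee for our construction.

**Theorem 4.1.** *In the Poisson model, suppose that $f\in\Sigma$, $\pi\le\bar\pi$, there are at most $k$ atoms, and $\Omega\le1$. The output $\eta$ can be coupled with a configuration $\eta'$ such that*
$$\mathrm{KL}\big(\eta'\,\|\,\Pi_{n(1-\pi)f}\big)+\mathbb E|\eta\triangle\eta'|\le Cn\Omega.$$
*In particular, $\mathrm{TV}(\eta,\Pi_{n(1-\pi)f})\le C\sqrt{n\Omega}$.*

Here a random variable inside a divergence stands for its law. When $k=o(k^*)$, we have $n\Omega\to0$. The wrapper then matches an oracle that knows which observations are continuous, with no loss of sample size.

Two obstructions limit every wrapper. The first arises at a fine scale. Informally, a clean sample is sensitive to the behaviour of $f$ on cubes holding $\Lambda=n^{1-d/(2s)}$ points. Now $k$ light atoms can add $\sqrt k$ points to such a cube while producing almost no repeats. Sampling noise covers these points only if $k\ll\Lambda$.

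**Theorem 4.2.** *(a) If $\liminf k/n^{1-d/(2s)}>0$, then $\liminf\delta(n,k,\lfloor\rho n\rfloor)>0$.*

*(b) Put $x=km\min(n,m^{d/(2s)})/n^2$. If $k\le\bar\pi n$, $m\to\infty$ and $x/\log^4(en/m)\to\infty$, then $\delta(n,k,m)\to1$.*

The second obstruction arises at a coarse scale. Informally, $k$ atoms can imitate $k/\log k$ continuous observations, while a clean sample detects a smooth bump made of $n^{s/(2s+d)}$ observations.

**Theorem 4.3.** *Let $m\to\infty$. If $\liminf m\Omega_2>0$, then $\liminf\delta(n,k,m)>0$. If $m\Omega_2\to\infty$, then $\delta(n,k,m)\to1$.*

Thus the logarithm in Theorem 2.3(b) is unnecessary when $\Omega_2\ge\Omega_1$. It is also harmless when $m\asymp n$.

**Remark 4.4 (Heavy atoms and infinite supports).** The proof of Theorem 2.3(a) gives the error $C\sqrt{m\Omega}$ while leaving a fixed fraction of the observations unused. First delete every value seen in that fraction. For a large constant $A$, this removes all atoms of mass at least $A\log n/n$ with probability at least $1-n^{-2}$. So $k$ need only count the lighter atoms. Further atoms of total mass $\tau$ may go uncounted at an additional error of $n\tau$, which bounds the probability of observing any of them. For $s>d/2$, this covers atoms with Poisson or geometric masses, with $k=O(\log n)$.

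The following table compares our results with the rates in the closest earlier work.

| | Saha and Ramdas (2025) | This paper |
|---|---|---|
| Methods covered | Kernel and influence-function estimators | All |
| Atom masses | At least of order $\log n/n$ | No minimum |
| Guarantee | Expected error of the estimator | Law of the whole sample |
| Necessary condition on the atoms | None given | Matches the sufficient one |

## 5 Conclusion and future work

We have determined when the theory for samples from a smooth density extends, through one preprocessing step, to data with atoms. Below $k^*$ it does, and this includes the limit laws of nearest-neighbour and ensemble estimators, the two families that Saha and Ramdas left for future work. At or above $k^*$, particular estimators may still perform well, but no wrapper that keeps order $n$ points works for all methods.

Three questions remain. We do not know the correct logarithmic factor in Theorem 2.3 when $m=o(n)$ and $\Omega_1>\Omega_2$. Our wrapper needs $s$ and an upper bound on $k$, and an adaptive version would be useful. Finally, for $s>1$ we have not studied the computational cost of sampling from $\mathsf K$.

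## References

- Anevski, D., Gill, R. D. and Zohren, S. (2017). Estimating a probability mass function with unknown labels. *Ann. Statist.* 45.
- Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
- Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26.
- Bun, M., Ullman, J. and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
- Canonne, C., Gouleakis, T. and Rubinfeld, R. (2018). Sampling correctors. *SIAM J. Comput.* 47.
- Dwork, C., Smith, A., Steinke, T., Ullman, J. and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.
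- Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.
- Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.
- Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. *Electron. J. Stat.* 13.
- Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.
- Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24.
- Orlitsky, A., Santhanam, N., Viswanathan, K. and Zhang, J. (2004). On modeling profiles instead of values. *UAI*.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Raskhodnikova, S., Sivakumar, S., Smith, A. and Swanberg, M. (2021). Differentially private sampling from distributions. *NeurIPS*.
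- Saha, A. and Ramdas, A. (2025). Density estimation with atoms, and functional estimation for mixed discrete-continuous data. arXiv:2508.01706.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.
- Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

## A Mathematical details

For a signed or complex measure, $\|\cdot\|$ is the total variation norm. Lemmas A.1–A.3 serve the upper bound, and Lemmas A.4–A.7 the lower bounds.

### A.1 Auxiliary lemmas

**Lemma A.1.** *For $\ell\ge1$ and $N\sim\mathrm{Poi}(\lambda)$,*
$$(\mathbb Ew_\ell(N))^2\le\mathbb Eu_\ell(N)\asymp\min(\lambda,1/\ell)^2,\qquad\operatorname{Var}w_\ell(N)\le4e^\ell,\qquad\operatorname{Var}u_\ell(N)\le Ce^{4\ell}\,\mathbb Eu_\ell(N).$$

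*Proof.* For $x\ge0$, we use the classical facts $\mathbb E\mathsf L_N(x)=J_0(2\sqrt{x\lambda})$ and $|\mathsf L_i(x)|\le e^{x/2}$ (Szegő, 1975, (5.1.16) and (7.21.3)). Here $J_0(z)=\mathbb E\cos(z\sin\Theta)$, with $\Theta$ uniform on $[0,2\pi]$.

Put $z=2\sqrt{\ell\lambda}$ and $Z=1-\cos(z\sin\Theta)$. Since $2(1-\cos y)^2=3-4\cos y+\cos2y$,
$$\mathbb Ew_\ell(N)=\mathbb EZ/\ell,\qquad\mathbb Eu_\ell(N)=\mathbb EZ^2/\ell^2.$$
Jensen's inequality gives the first inequality. As a function of $z>0$, $\mathbb EZ^2$ is positive and continuous, is of order $z^4$ near zero, and tends to $3/2$ at infinity. Hence $\mathbb EZ^2\asymp\min(z^4,1)$.

Finally, $|w_\ell|\le2e^{\ell/2}$ and $|u_\ell|\le4e^{2\ell}/\ell^2$. The variance bounds follow because $u_\ell(0)=u_\ell(1)=0$ and $\mathbb P(N\ge2)\le\ell^2\min(\lambda,1/\ell)^2$. ∎

In the next two lemmas, $\xi\sim\Pi_\gamma$ on the unit cube, $\Lambda=\int\gamma$ and $\gamma\ge c\Lambda$. We write $N=|\xi|$ and $T=T(\xi)$. The vector $v=(v_0,v^\circ)\in\mathbb Z\times\mathbb R^p$ is fixed.

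**Lemma A.2.** *One can couple $T$ with a vector $T'=(N',S')$ such that $N'\le N+|v|$ and*
$$\mathrm{KL}(T'\|T)+\mathbb E\big[(N+|v|)\mathbf 1\{T'\ne T+v\}\big]\le C\,\frac{|v|^2+\mathbf 1\{v\ne0\}}{\Lambda}.$$

*Proof.* Fix a small constant $c_1$. If $v=0$ or $1+|v|>c_1\Lambda$, take $T'=T$. In the latter case, the left side is at most $\Lambda+|v|\le C(1+|v|)^2/\Lambda$. So assume $v\ne0$ and $1+|v|\le c_1\Lambda$.

Write $T=(N,S_N)$, where $S_i=\sum_{l\le i}\phi^\circ(Y_l)$ and the $Y_l$ are i.i.d. with density $\gamma/\Lambda$, independent of $N$. Let $G=\{N\ge\Lambda/2\}$, so that $\mathbb P(G^c)\le e^{-c\Lambda}$. Off $G$, set $T'=T$. On $G$, set $N'=N+v_0\ge\Lambda/4$.

*The count.* Let $q$ be the mass function of $N$. Since $N'$ is a function of $N$,
$$\mathrm{KL}(N'\|N)=\mathbb E\log\frac{q(N)}{q(N')}+\operatorname{Ent}(N\mid N').$$
The pair $(N',\mathbf 1_G)$ determines $N$, so the conditional entropy is at most $\operatorname{Ent}(\mathbf 1_G)\le C/\Lambda$.

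On $G$, the logarithm is a sum of $|v_0|$ terms $\pm\log((N+i)/\Lambda)$ with $|i|\le|v_0|$. For $y\ge1/4$ we have $|\log y-(y-1)|\le C(y-1)^2$. Each term, restricted to $G$, therefore has expectation at most $C(1+|v_0|)/\Lambda$ in absolute value. Thus $\mathrm{KL}(N'\|N)\le C(1+v_0^2)/\Lambda$.

*The moments.* Skip this step if $p=0$. The partial derivatives of $\phi^\circ$ at interior points span $\mathbb R^p$, because no nontrivial combination of its coordinates is constant. So $(y_1,\dots,y_p)\mapsto\sum_l\phi^\circ(y_l)$ is a submersion at some interior point. Consequently, the law $\mu$ of $S_p$ dominates a constant multiple of Lebesgue measure on a fixed ball, say of radius $2r_0$.

Fix a Lipschitz probability density $\varphi$ supported in the concentric ball of radius $r_0$, and a constant $\epsilon_0>0$ with $\epsilon_0\varphi\le\mu$. For $|z|\le r_0$, the probability measure $\mu_z=\mu+\epsilon_0\{\varphi(\cdot-z)-\varphi\}$ satisfies
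$$\mathrm{KL}(\mu_z\|\mu)\le\chi^2(\mu_z\|\mu)\le C|z|^2.$$

Group the first $Dp$ summands into $D=\lfloor\Lambda/(4p)\rfloor$ block sums $Z_l\sim\mu$. As in Nummelin (1978), mark the blocks independently with probability $\epsilon_0$, in such a way that a marked block has density $\varphi$. On $G$, put
$$y=v^\circ+S_N-S_{N'},\qquad D_0=\lceil\epsilon_0D/2\rceil.$$
Then $|y|\le C|v|$, and $y$ is measurable with respect to $\mathcal F=\sigma(N,(Y_l)_{l>Dp})$. Also $|y|/D_0\le r_0$ if $c_1$ is small.

Add $y/D_0$ to each of the first $D_0$ marked blocks, or to all marked blocks if there are fewer. Call the results $Z'_l$, and set $S'=S_{N'}+\sum_l(Z'_l-Z_l)$. If there are at least $D_0$ marks, then $S'=S_N+v^\circ$. This fails with probability at most $e^{-c\Lambda}$.

Given $\mathcal F$ and the earlier blocks and marks, $Z'_l$ has law $\mu$ or $\mu_{y/D_0}$. By the chain rule and convexity, the law of $(Z'_l)$ given $\mathcal F$ has divergence at most $CD|y|^2/D_0^2\le C|v|^2/\Lambda$ from $\mu^{\otimes D}$. The same bound holds for $S'$ against $S_{N'}$, given $\mathcal F$.

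Given $N'=i$, the variable $S_{N'}$ has the law of $S_i$. So the chain rule and joint convexity give
$$\mathrm{KL}(T'\|T)\le\mathrm{KL}(N'\|N)+C|v|^2/\Lambda.$$

*The failure event.* We have $\mathbb P(T'\ne T+v)\le2e^{-c\Lambda}$. By Cauchy–Schwarz, the expectation in the statement is at most $C\Lambda e^{-c\Lambda/2}\le C/\Lambda$. ∎

**Lemma A.3.** *Suppose also that $\log\gamma$ is uniformly within $\varepsilon\le C$ of a polynomial of degree at most $r$. Then $\eta\sim\mathsf K(T+v)$ can be coupled with $\eta'$ so that*
$$\mathrm{KL}(\eta'\|\Pi_\gamma)+\mathbb E|\eta\triangle\eta'|\le C\Big(\Lambda\varepsilon^2+\frac{|v|^2+\mathbf 1\{v\ne0\}}{\Lambda}\Big).$$

*Proof.* Draw $\eta'\sim\mathsf K(T')$, with $\eta'=\eta$ when $T'=T+v$. Otherwise $|\eta\triangle\eta'|\le2(N+|v|)$, so Lemma A.2 bounds the second term.

For the first term, let $D_2(P_1\|P_2)=\log\int(dP_1/dP_2)\,dP_1$. The variational formula for KL gives
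$$\mathrm{KL}(R\|P_2)\le2\,\mathrm{KL}(R\|P_1)+D_2(P_1\|P_2).\tag{A.1}$$
Let $\tilde\gamma$ be the exponential of the polynomial, and let $\tilde T$ be the statistic under $\Pi_{\tilde\gamma}$. Since $D_2(\Pi_{\gamma_1}\|\Pi_{\gamma_2})=\int(\gamma_1-\gamma_2)^2/\gamma_2$, both such divergences between $\Pi_\gamma$ and $\Pi_{\tilde\gamma}$ are at most $C\Lambda\varepsilon^2$. Using (A.1) twice, with (3.1) and data processing,
$$\mathrm{KL}(\eta'\|\Pi_\gamma)\le2\,\mathrm{KL}(T'\|\tilde T)+C\Lambda\varepsilon^2\le4\,\mathrm{KL}(T'\|T)+3C\Lambda\varepsilon^2.$$
Lemma A.2 completes the proof. ∎

**Lemma A.4.** *For each integer $L\ge1$, there is a signed measure $\nu$ on $[0,1]$ with $\|\nu\|\le18L^2$ and $\int t\,d|\nu|\le18$ that has the following property. If $A(t)=\sum_{i\ge0}t^iA_i$ in a Banach space and $\|A_i\|\le M_02^{-i}$, then*
$$\Big\|\int A\,d\nu-A_1\Big\|\le M_0\|\nu\|2^{-L}.$$

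*Proof.* Let $\mathsf T_L$ be the Chebyshev polynomial. The polynomial $G(t)=\{1-\mathsf T_L(1-2t)\}/(2L^2t)$ satisfies $G(0)=1$ and $0\le G\le\min\{1,1/(L^2t)\}$ on $[0,1]$.

Suppose that $\deg q\le L$ and $|q(t)|\le1+L^2t$ on $[0,1]$. Then $|qG|\le2$. Markov's inequality $\|R'\|_\infty\le2(\deg R)^2\|R\|_\infty$ on $[0,1]$, applied to $qG$ and $G$, gives $|q'(0)|\le18L^2$.

By the Hahn–Banach and Riesz theorems, there is a measure $\nu$ with $\int(1+L^2t)\,d|\nu|\le18L^2$ and $\int q\,d\nu=q'(0)$ whenever $\deg q\le L$. Only the terms with $i>L$ contribute to the error. ∎

Fix a smooth $\psi\not\equiv0$ supported inside the open unit cube, with $|\psi|\le1$, that changes sign under $x_1\mapsto1-x_1$. For $0<\alpha\le1/2$, let $\Pi^\theta=\Pi_{\Lambda(1+\alpha\theta\psi)}$, and put
$$\bar\Pi=\frac12\int_{-1}^1\Pi^\theta\,d\theta,\qquad\Gamma=\frac12(\Pi^1-\Pi^{-1}).$$
For an integer $1\le b\le\Lambda$, $t\in[0,1]$ and $\sigma=\pm1$, a *cluster* consists of $b$ atoms of rate $t/\sqrt b$, placed independently with density $1+\sigma\psi$. Let $P_{t,\sigma}$ be the law of the union of the observations from a cluster and an independent draw from $\bar\Pi$.

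The next lemma shows that, to first order, the sign of a cluster acts on the data exactly as the sign of $\theta$ does.

**Lemma A.5.** *We have*
$$\Delta_t:=\tfrac12(P_{t,1}-P_{t,-1})=\sum_{i\ge1}t^iA_i,\qquad\|A_i\|\le C2^{-i},\qquad A_1=\frac{\sqrt b}{\Lambda\alpha}\,\Gamma.$$

*Proof.* Finite complex measures on configurations form a commutative Banach algebra, with the product induced by union. Its unit $\mathbf 1$ is the law of the empty configuration. Let $[g]$ be the image of $g(x)\,dx$ under $x\mapsto\{x\}$. Then $\Pi_\gamma=\exp([\gamma]-\mathbf 1\int\gamma)$. Since $\int\psi=0$, we get $\partial_\theta\Pi^\theta=\Lambda\alpha[\psi]\Pi^\theta$, and so $\Gamma=\Lambda\alpha[\psi]\bar\Pi$.

Put $D=[1+\sigma\psi]-\mathbf 1$ and $\lambda=t/\sqrt b$. Then
$$P_{t,\sigma}=(\mathbf 1+\lambda D+E_\lambda)^b\,\bar\Pi,$$
where $E_\lambda$ is entire in $\lambda$ and $\|E_\lambda\|\le C|\lambda|^2$ for $|\lambda|\le2$. Differentiating at zero gives $A_1=\sqrt b\,[\psi]\bar\Pi$, as claimed.

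Expanding in powers of the probability measure $D+\mathbf 1$ shows that
$$\|De^{zD}\|\le\mathbb E|\mathrm{Poi}(z)/z-1|\le z^{-1/2}\qquad(z>0).$$
Because $\Lambda(1+\alpha\theta\psi)\ge\frac\Lambda4(1+\sigma\psi)$, the measure $\bar\Pi$ is $e^{\Lambda D/4}$ times a probability measure. Splitting this exponential into $i$ equal factors gives $\|D^i\bar\Pi\|\le(4i/\Lambda)^{i/2}$. For complex $|t|\le2$, the multinomial expansion now yields
$$\|P_{t,\sigma}\|\le e^{Cb|\lambda|^2}\sum_{i\ge0}\frac{(b|\lambda|)^i}{i!}\Big(\frac{4i}\Lambda\Big)^{i/2}\le e^{4C}\sum_{i\ge0}\frac{(16i)^{i/2}}{i!}<\infty.$$
Cauchy's estimates give the bound on $A_i$. ∎

**Lemma A.6.** *Let $Y\sim\Pi_{\Lambda'(1+\alpha\theta\psi)}$, with $|\theta|\le1$ and $\alpha^2\Lambda'\le1$. Put $\omega=\min(1,\Lambda')$, $\tau=\sqrt{\omega/\Lambda'}$ and $g=\sin(\tau\sum_{y\in Y}\psi(y))$. Then $\mathbb Eg^2\le\omega$. For $\theta=\pm1$, we have $\mathbb Eg=\theta\mu$, where $\mu\asymp\alpha\sqrt{\Lambda'\omega}$.*

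*Proof.* The first claim holds because $|g|\le1$ and $g=0$ when $Y$ is empty. By the Poisson characteristic functional and the antisymmetry of $\psi$,
$$\mathbb Eg=\exp\Big(-\Lambda'\int(1-\cos\tau\psi)\Big)\sin\Big(\theta\alpha\Lambda'\int\psi\sin\tau\psi\Big).$$
Now use $\tau\le1$, $\Lambda'\tau^2\le1$ and $\alpha\Lambda'\tau\le1$. ∎

**Lemma A.7.** *If the $Z_i$ are independent and $|Z_i|\le1$, then for $K>0$,*
$$\mathbb P\Big(\sum Z_i^2\le K,\ \Big|\sum(Z_i-\mathbb EZ_i)\Big|>K\Big)\le2/K.$$

*Proof.* Let $V=\sum\mathbb EZ_i^2$. If $V\le2K$, apply Chebyshev's inequality to $\sum Z_i$. Otherwise, $\operatorname{Var}\sum Z_i^2\le V$ gives $\mathbb P(\sum Z_i^2\le V/2)\le4/V\le2/K$. ∎

### A.2 Proofs of the theorems

#### A.2.1 Proof of Theorem 4.1

For each cube $Q$ of level $j\le j^*$, let $k_Q$ be its number of atoms, and put
$$V_Q=\sum_{a\in Q}w_{\ell_j}(N_a)\phi_Q(a).$$
Continuous points are almost surely singletons. Hence $\mathcal Q$ depends only on the atom counts, and $\widehat T_Q=T_Q+v_Q$. Here $T_Q$ is the statistic of the continuous points in $Q$, and $v_Q$ is $V_Q$ with its first coordinate rounded down. Note that
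$$|v_Q|^2+\mathbf 1\{v_Q\ne0\}\le C\big(|\mathbb EV_Q|^2+|V_Q-\mathbb EV_Q|^2+k_Q\big).$$

Since $f\ge B_0$, the function $\log f$ has bounded $s$-Hölder norm. On $Q$, it is within $C|Q|^{s/d}$ of a Taylor polynomial of degree $r$, where $|Q|=t_jh^d$ is the volume.

Condition on the atom counts, and apply Lemma A.3 independently in each $Q\in\mathcal Q$, with $\Lambda\asymp n|Q|$. By additivity and convexity of KL, the quantity to be bounded is at most $C(E_1+E_2+E_3)$, where
$$E_1=\mathbb E\sum_{Q\in\mathcal Q}n|Q|^{1+2s/d},\qquad E_2=\mathbb E\sum_{Q\in\mathcal Q}\frac{|V_Q-\mathbb EV_Q|^2+k_Q}{n|Q|},\qquad E_3=\mathbb E\sum_{Q\in\mathcal Q}\frac{|\mathbb EV_Q|^2}{n|Q|}.$$
Write $\bar U(Q)=\mathbb EU(Q)$. Lemma A.1 and the inequality $e^{1/2}<2$ give
$$0\le\bar U(Q)\le Ck_Q/\ell_j^2,\qquad\operatorname{Var}U(Q)\le Ce^{4\ell_j}\bar U(Q),\qquad\sum_{j\ge0}e^{4\ell_j}/t_j\le C.\tag{A.2}$$

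*Approximation.* Cubes of level zero contribute at most $nh^{2s}$ to $E_1$. A cube of level $j\ge1$ belongs to $\mathcal Q$ only if $U(Q)>t_j$, and this has probability at most $C\bar U(Q)/t_j$. Indeed, the bound is trivial if $\bar U(Q)\ge t_j/2$, and otherwise follows from Chebyshev's inequality and (A.2). Using $k/\ell_{j^*}^2\le t_{j^*}$, we obtain
$$E_1\le nh^{2s}+Cnh^d\sum_{j=1}^{j^*}\frac{k}{\ell_j^2}(2^jh)^{2s}\le nh^{2s}+Cn(2^{j^*}h)^{2s+d}.$$

*Noise.* Enlarge the sum in $E_2$ to all cubes of all levels. Lemma A.1 and (A.2) give
$$E_2\le C\sum_j\frac{ke^{\ell_j}}{nt_jh^d}\le\frac{Ck}{nh^d}.$$

*Bias.* Cauchy–Schwarz and Lemma A.1 give $|\mathbb EV_Q|^2\le Ck_Q\bar U(Q)$. At level $j^*$, we have $\bar U(Q)\le Ct_{j^*}$.

At a level $j<j^*$, let $Q^+$ be the parent of $Q$. Since $\ell_{j+1}\le2\ell_j$, Lemma A.1 gives $\bar U(Q)\le C\bar U(Q^+)$. If $Q\in\mathcal Q$, then $U(Q^+)\le t_{j+1}$, and so
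$$\bar U(Q^+)\le2t_{j+1}+\bar U(Q^+)\,\mathbf 1\{U(Q^+)\le\bar U(Q^+)/2\}.$$
By Chebyshev's inequality and (A.2), the last term has expectation at most $Ce^{4\ell_j}$. Sum the first term over the disjoint cubes of $\mathcal Q$, and the last over all cubes of all levels. This gives
$$E_3\le\frac{Ck}{nh^d}\Big(1+\sum_je^{4\ell_j}/t_j\Big)\le\frac{Ck}{nh^d}.$$

By (3.2), each of the three terms is at most $Cn\Omega$. The total variation bound follows from Pinsker's inequality and $\mathbb P(\eta\ne\eta')\le\mathbb E|\eta\triangle\eta'|$, and is trivial if $n\Omega>1$. ∎

#### A.2.2 Proof of Theorem 4.2

*Reduction to Poisson samples.* Write $\delta=\delta(n,k,m)$ and fix a wrapper with error $\delta+o(1)$. Consider Poisson data $X$ with continuous intensity $2nf$, where $f\in\Sigma$. Call the parameters *admissible* if there are at most $k$ atoms, with total rate at most $\bar\pi n$.

For admissible parameters, the normalized intensity lies in $\mathcal P_k$, and there are at least $n$ observations with probability at least $1-e^{-cn}$. Apply the wrapper to $n$ of them, chosen at random. Its output is within $\delta+o(1)$ of $F^{\otimes m}$. Keeping the first $\min\{\mathrm{Poi}(m/2),m\}$ outputs gives a configuration $Y$. Given admissible parameters, we can couple $Y$ with $Y^*\sim\Pi_{mf/2}$ so that
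$$\mathbb P(Y\ne Y^*)\le\delta+o(1).\tag{A.3}$$

*The densities.* Let $M\le n$ be a $d$th power. Divide $[0,1]^d$ into $M$ equal cubes, and let
$$f_\theta=1+\alpha\sum_Q\theta_Q\psi_Q,\qquad|\theta_Q|\le1,$$
where $\psi_Q$ is $\psi$ rescaled to $Q$. These densities lie in $\Sigma$ if $\alpha\le c_*M^{-s/d}$, for a small constant $c_*$.

Put $\Lambda=2n/M$, $\Lambda'=m/(2M)$ and $\omega=\min(1,\Lambda')$. Let $g_Q$ be the statistic of Lemma A.6, computed from the points of $Y$ in $Q$. A star indicates that $Y^*$ is used instead.

Our priors will be independent across cubes. Since $Y$ depends on the parameters only through $X$, the parameters of different cubes remain independent given $(X,Y)$. The posterior in $Q$ depends only on the data $X_Q$ in that cube.

**Part (a).** Suppose that $\delta\to0$ along a subsequence. Let $M$ be the largest $d$th power not exceeding $\min(n,n^{d/(2s)})$, and let $\alpha=c_*n^{-1/2}$. Then $\omega\asymp1$ and $\Lambda\asymp\max(1,n^{1-d/(2s)})$. With $b=\min(k,\lfloor\Lambda\rfloor)$, the ratio $b/\Lambda$ stays bounded away from zero.

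First take no atoms and independent uniform signs $\theta_Q$. Put $S=M^{-1/2}\sum_Q\theta_Qg_Q$. Lemma A.6 gives $\mathbb ES^*\ge c$ and $\mathbb E(S^*)^2\le C$. Moreover,
$$\mathbb E\big[\mathbb E(\theta_Q\mid X)^2\big]\le\int\big(\sqrt{d\Pi^1}-\sqrt{d\Pi^{-1}}\big)^2\le C\Lambda\alpha^2.$$
Conditioning on $(X,Y)$ and using Cauchy–Schwarz, we get $\mathbb ES^2\le1+CM\Lambda\alpha^2\le C$. By (A.3), $\mathbb ES\ge c/2$ eventually. Hence some cube $Q$ satisfies $\mathbb E\theta_Qg_Q\ge c/(2\sqrt M)$.

For this cube, let $\Phi(\xi)\in[-1,1]$ be the expectation of $g_Q$ when $X_Q$ is set to $\xi$ and the other cubes are generated as above. We have shown that $\int\Phi\,d\Gamma\ge c/(2\sqrt M)$. Since $\Lambda\alpha\sqrt M\asymp\sqrt\Lambda$, Lemma A.5 gives
$$\int\Phi\,d\Delta_t\ge ct\sqrt{b/\Lambda}-Ct^2.\tag{A.4}$$

Now draw $\theta_Q$ uniformly from $[-1,1]$ and put a cluster with parameters $(t,\sigma)$ in $Q$. This is admissible for large $n$, since its total rate is at most $\sqrt{2n}$. The law of $Y^*$ does not depend on $\sigma$, so (A.3) gives $\int\Phi\,d\Delta_t\to0$. For a small fixed $t>0$, this contradicts (A.4).

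**Part (b).** Fix $K\ge1$. Let $\alpha=K'/\sqrt m$, where $K'$ will be chosen depending on $K$. Let $M$ be the largest $d$th power not exceeding $\min\{n,(c_*/\alpha)^{d/s}\}$. Up to constants depending on $K$, we have $M\asymp\min(n,m^{d/(2s)})\to\infty$ and $kMm/n^2\asymp x$. In particular, $\alpha^2\Lambda'\le1$ eventually. Put
$$b=\lfloor\Lambda\rfloor,\qquad\beta=\frac{k}{2bM}\in\Big[\frac{k}{4n},\frac12\Big],\qquad L=\lceil L_0\log(en/m)\rceil,$$
where $L_0$ will also depend on $K$. Take $\nu$ from Lemma A.4.

Generate the cubes independently as follows.

- With probability $1-\beta$, the cube has no atoms and $\theta_Q$ is a uniform sign. Set $\chi_Q=\theta_Q$ and $\zeta_Q=0$.
- With probability $\beta$, draw $\theta_Q$ uniformly from $[-1,1]$. Independently, add a cluster with $t\sim|\nu|/\|\nu\|$ and a uniform sign $\sigma$. Set $\chi_Q=0$ and $\zeta_Q=\sigma\,\frac{d\nu}{d|\nu|}(t)$.

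The number of clusters is binomial with mean $k/(2b)\ge kM/(4n)\to\infty$. So, with probability tending to one, there are at most $k$ atoms. Each has rate at most one, so the parameters are then admissible.

Define
$$S=\frac{\sum_Q\chi_Qg_Q}{\sqrt{M\omega}},\qquad R=\frac{\sum_Q\zeta_Qg_Q}{\sqrt{\beta M\omega}}.$$
Thus $S$ measures the correlation of the output with $f$, and $R$ its correlation with the atoms. Since $\beta M\omega\ge kMm/(8n^2)\to\infty$, all summands are eventually bounded by one. Let $\bar S$ and $\bar R$ be the conditional means given $(X,Y)$.

*A correct output makes $\bar S$ large and $\bar R$ bounded.* Each of $S^*$ and $R^*$ is a sum of independent terms whose expected squares total at most one. We have $\mathbb ER^*=0$. Lemma A.6 gives $\mathbb ES^*\ge cK'$, and we choose $K'=4K/c$.

By the Chebyshev and Markov inequalities, outside an event of probability $4/K$ we have $S^*\ge3K$, $|R^*|\le K$, and both sums of squared terms at most $K$. Now use (A.3), and apply Lemma A.7 to $S$ and $R$ conditionally on $(X,Y)$. This gives
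$$\mathbb P\big(\bar S\ge2K,\ |\bar R|\le2K\big)\ge1-\delta-8/K-o(1).\tag{A.5}$$

*The two conditional means are nearly proportional.* As signed measures,
$$\mathbb E[\chi_Q;X_Q\in\cdot\,]=(1-\beta)\Gamma,\qquad\mathbb E[\zeta_Q;X_Q\in\cdot\,]=\frac\beta{\|\nu\|}\int\Delta_t\,\nu(dt).$$
By Lemmas A.4 and A.5, the second is within $C\beta2^{-L}$ in norm of $\beta\sqrt b\,\Gamma/(\|\nu\|\Lambda\alpha)$. Take densities with respect to the law of $X_Q$, multiply by $g_Q$, and sum over $Q$. We obtain
$$\bar R=\kappa\bar S+\mathcal E,\qquad\kappa=\frac{\sqrt{\beta b}}{(1-\beta)\|\nu\|\Lambda\alpha},\qquad\mathbb E|\mathcal E|\le C2^{-L}\sqrt{\beta M/\omega}.$$
Since $\|\nu\|\le18L^2$ and $\omega\ge m/(2n)$,
$$\kappa^2\ge\frac{c\,kMm}{K'^2L^4n^2}\to\infty,\qquad\frac{\mathbb E|\mathcal E|}\kappa\le CK'L^22^{-L}\,\frac nm.$$
Choose $L_0$ so that the last expression is at most $1/K$. Then $\mathbb P(|\mathcal E|>\kappa)\le1/K$.

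If the event in (A.5) occurs and $|\mathcal E|\le\kappa$, then $2K\ge\kappa(2K-1)$. This is impossible for large $n$. Hence $\liminf\delta\ge1-9/K$, and $K$ was arbitrary. ∎

#### A.2.3 Proof of Theorem 4.3

Since $m\le n$, either hypothesis forces $k\to\infty$. Fix an integer $K\ge2$. With a small constant $c_K$, put
$$h=\min\Big\{c_K\Big(\frac{k}{n\log(ek)}\Big)^{1/(s+d)},\ m^{-1/(4s+2d)}\Big\}.$$
Then $h\to0$ and $mh^{2s+d}=\min(c_K^{2s+d}m\Omega_2,\sqrt m)$.

Let $q_1,\dots,q_K$ be probability densities with disjoint supports, obtained by translating a fixed smooth bump rescaled to width $h$. Put
$$\epsilon=c_*h^{s+d},\qquad z=2n\epsilon,\qquad f_i=1-\epsilon+\epsilon q_i.$$
For a small constant $c_*$, each $f_i$ lies in $\Sigma$. The squared Hellinger distance between any two of them is of order $h^{2s+d}$.

Let $L=\lceil5\log(ek)\rceil$ and $\tau=L/10$, and take $\nu=\nu^+-\nu^-$ from Lemma A.4. Regard $\mathrm{Poi}(\tau t)$ as an entire function of $t$ with values in $\ell^1$, whose unit vectors are $e_0,e_1,\dots$. Its norm is at most $e^{4\tau}$ for $|t|\le2$. Cauchy's estimates and Lemma A.4 give
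$$\Big\|\frac1\tau\int\mathrm{Poi}(\tau t)\,\nu(dt)-(e_1-e_0)\Big\|\le180Le^{0.4L}2^{-L}=o(1/k).\tag{A.6}$$

Under hypothesis $i$, the continuous intensity is $2nf_i$. The atoms come from a Poisson process of pairs $(a,t)$ with intensity
$$\frac z\tau\Big\{q_i(a)\,da\,\nu^-(dt)+\sum_{l\ne i}q_l(a)\,da\,\nu^+(dt)\Big\},$$
and the atom at $a$ has rate $\tau t$. The expected number of atoms is at most $180KzL$, which is at most $k/2$ for small $c_K$. Their expected total rate is at most $18Kz=o(n)$. So the parameters are admissible with probability tending to one.

After averaging over the atoms, the pairs (observed value, multiplicity) form a Poisson process. Its intensity is a measure that does not depend on $i$, plus
$$z\,q_i\otimes\Big(e_1-\frac1\tau\int\mathrm{Poi}(\tau t)\,\nu(dt)\Big)$$
restricted to positive multiplicities. By (A.6) and $z\le k$, this term has norm $o(1)$. Hence the $K$ laws of the data are within $o(1)$ of one another.

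By the reduction in Section A.2.2, a single law $R$ therefore satisfies $\mathrm{TV}(R,F_i^{\otimes m})\le\delta+o(1)$ for every $i$. On the other hand, for $i\ne l$,
$$\mathrm{TV}(F_i^{\otimes m},F_l^{\otimes m})\ge1-\exp(-cmh^{2s+d}).$$
Taking $K=2$ proves the first claim.

If $m\Omega_2\to\infty$, there are disjoint sets $E_1,\dots,E_K$ with $F_i^{\otimes m}(E_i)\to1$. Then $1\ge\sum_iR(E_i)\ge K(1-\delta-o(1))$. Since $K$ is arbitrary, $\delta\to1$. ∎

#### A.2.4 Proof of Theorem 2.3

**Part (a).** First consider choosing $m$ singletons at random. With probability at least $1-e^{-cn}$, there are at least $\rho n$ continuous observations. At most $k$ singletons are atoms. If no atom is chosen, the chosen points are i.i.d. from $F$. Thus $\delta\le Ckm/n$, and hence $\delta\le C\sqrt{km/n}$.

It remains to prove $\delta\le C\sqrt{m\Omega}$, and we may assume that $m\Omega$ is small. Fix $\vartheta<1$ with $\vartheta(1-\bar\pi)>\rho$. Use the first $\mathrm{Poi}(\vartheta n)$ observations, which are available except with probability $e^{-cn}$. Apply the wrapper of Section 3 with $\vartheta n$ in place of $n$. Return $m$ points of $\eta$ sampled without replacement, or arbitrary points if $\eta$ is too small.

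Let $\eta'$ be as in Theorem 4.1, with size $N'$. Under the target Poisson law, the size is below $\rho n$ with probability at most $e^{-cn}$. Data processing for KL therefore gives
$$\mathbb P(N'<\rho n)\le\frac{Cn\Omega+\log2}{cn}\le C(\Omega+1/n).$$

Let $R_i$ be the law of a random ordering of $\eta'$, given $N'=i$. The chain rule gives $\mathbb E\,\mathrm{KL}(R_{N'}\|F^{\otimes N'})\le Cn\Omega$. The law $R_i$ is exchangeable, and divergence from a product measure is superadditive over disjoint blocks. So, for $i\ge m$, its first $m$ coordinates have divergence at most $\mathrm{KL}(R_i\|F^{\otimes i})/\lfloor i/m\rfloor$ from $F^{\otimes m}$.

By the Pinsker and Jensen inequalities, a sample of $m$ points from $\eta'$ is then within $C(\sqrt{m\Omega}+\Omega+1/n)$ of $F^{\otimes m}$.

To couple the samples from $\eta$ and $\eta'$, order their common and unmatched points together at random. The samples agree unless an unmatched point is among the first $m$. The probability that this happens and $N'\ge\rho n$ is at most $m\,\mathbb E|\eta\triangle\eta'|/(\rho n)\le Cm\Omega$. Since $\Omega\ge n^{-2}$, the total error is at most $C\sqrt{m\Omega}$.

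**Part (b).** By passing to subsequences, we may assume that $\Omega=\Omega_2$ throughout or that $\Omega=\Omega_1$ throughout. In the first case, $m\Omega_2\ge m/m^*\to\infty$, and Theorem 4.3 applies.

In the second case, let $a_1=2s/(2s+d)$ and $a_2=(2s+d)/(s+d)>a_1$. The ratio
$$\frac{\Omega_2}{\Omega_1}=\frac{(k/n)^{a_2-a_1}\,n^{a_1}}{\log^{a_2}(ek)}$$
tends to infinity uniformly over $k\ge\bar\pi n$. So $k\le\bar\pi n$ eventually. Also $x=\min\{km/n,(m\Omega_1)^{1/a_1}\}\ge m/m^*$ eventually, and Theorem 4.2(b) applies. ∎

#### A.2.5 Proof of Theorem 2.2

With $a_1,a_2$ as above,
$$n\Omega_1=\Big(\frac{k}{n^{1-d/(2s)}}\Big)^{a_1},\qquad n\Omega_2=\Big(\frac{k}{n^{s/(2s+d)}\log(ek)}\Big)^{a_2}.$$
Replacing $\log(ek)$ by $\log n$ does not affect whether the second expression tends to zero or to infinity. Indeed, both versions tend to zero for $k\le n^{s/(4s+2d)}$, both tend to infinity for $k\ge n$, and the two logarithms are comparable in between. So $n\Omega\to0$ exactly when $k/k^*\to0$, and $n\Omega\to\infty$ exactly when $k/k^*\to\infty$.

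If $n\Omega\to0$, Theorem 2.3(a) gives $\delta\to0$. Otherwise, $n\Omega_1$ or $n\Omega_2$ stays bounded away from zero along a subsequence, and Theorem 4.2(a) or Theorem 4.3 shows that $\delta\not\to0$.

Finally, if $k\to\infty$ and $n\Omega\to\infty$, then $n/m^*\to\infty$, and Theorem 2.3(b) gives $\delta\to1$. ∎
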